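# Evaluation Complexity of the Second-Order Penalty Subproblem in Nonlinear Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty method of Li, Yamakawa and Fukuda for nonlinear semidefinite optimization assumes that each subproblem can be solved up to a test on its gradient and generalized Hessian. We determine the cost of passing this test for an $m\times m$ matrix constraint and arbitrarily many variables. We assume a nonnegative objective, a bounded initial penalty value, and three times continuously differentiable data with normalized derivative bounds. For $m\ge3$ and small tolerance $\varepsilon$, the optimal number of evaluations of the data and their first two derivatives is
$$\log_3\log m+\Theta(\varepsilon^{-3}).$$
In particular, no inner method has an evaluation bound independent of $m$. The lower bound covers randomized methods and is attained by a deterministic algorithm that minimizes its models globally. On the same class, a method that evaluates only the penalty function, its gradient and its generalized Hessian needs at least $m/4$ evaluations, even at a fixed small tolerance.

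**Mathematics Subject Classification:** 90C22; 90C30; 90C60

## 1 Introduction

This paper concerns the nonlinear semidefinite optimization problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad G(x)\succeq0,\tag{NSDP}$$
where $f\colon\mathbb R^n\to\mathbb R$ and $G\colon\mathbb R^n\to\mathbb S^m$ are at least twice continuously differentiable. Its quadratic penalty function is
$$\phi(x)=f(x)+\tfrac12\|\Pi(-G(x))\|^2,$$
where $\Pi$ is the projection onto the positive semidefinite cone. A penalty parameter $\rho$ is absorbed by replacing $G$ with $\sqrt\rho\,G$. The smooth penalty of any equality constraints can be included in $f$.

Second-order sequential optimality conditions were introduced for nonlinear programming in [4]. Li, Yamakawa and Fukuda [1] extended two such conditions, AKKT2 and CAKKT2, to (NSDP). Under a Łojasiewicz-type assumption, they showed that accumulation points of a penalty method satisfy both. Each iteration requires a point where $\nabla\phi$ is small and some generalized Hessian of $\phi$ is almost positive semidefinite. They obtain such a point from the trust-region method of [3] when it starts near a nondegenerate minimizer, and they leave the general case open.

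Other methods avoid this test. Yamakawa [2] uses a twice continuously differentiable penalty instead, and the nonlinear programming method of [5] enlarges the Hessian using nearly active constraints.

For functions with Lipschitz gradient and Hessian, $O(\varepsilon^{-3})$ evaluations give an $\varepsilon$-approximate second-order point in every dimension [6], and this order is optimal [7, 8]. Dimension-free bounds are also known for composite functions when stationarity is measured by model decrease [9]. Neither result covers the test of [1], which depends discontinuously on $x$. Guan and So [10] prove hardness for deterministic methods on general functions with Lipschitz gradients, without the structure of a penalty function.

We ask whether the test of [1] can be passed at the dimension-free cost of the smooth case. The following results hold on the normalized class of Definition 3.2, for $m\ge3$ and $\varepsilon$ below an absolute constant.

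- **A lower bound for all inner methods:** Every randomized method that evaluates $f$, $G$ and their derivatives needs $\log_3\log m+\Omega(\varepsilon^{-3})$ evaluations (Theorem 4.2).
- **A linear lower bound for penalty-only methods:** A method that sees only $\phi$, $\nabla\phi$ and the generalized Hessian, as the method of [3] does, needs at least $m/4$ evaluations (Theorem 4.3).
- **An elementary inner method:** Gradient and negative curvature steps on a one-sided smoothing of $\phi$ pass the test within $O(m\varepsilon^{-5})$ evaluations of the data, without nondegeneracy or a close starting point (Proposition 5.2).
- **Sharpness:** If models may be minimized globally, $\log_3\log m+O(\varepsilon^{-3})$ evaluations of the data suffice (Theorem 5.4).

Several tools come from earlier work. Chains of hidden directions are used in [11], and the smooth chain responsible for $\varepsilon^{-3}$ is a variant of the one in [7]. Doubly logarithmic lower bounds in the *accuracy* are known for strongly convex problems [12]. Our algorithm uses composite Taylor models as in [9], accumulating quadratic perturbations as in [13], and spectral smoothing as in [14]. The new results concern the dependence on $m$. One evaluation predicts $G$ within $O(r^3)$ at distance $r$. A hard problem can use this uncertainty to hide a region of width $r^3$ in which the test fails, and an optimal method can recover with a step of about that length.

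Section 2 collects facts about matrix functions. Section 3 states the test and the evaluation models. Section 4 proves the lower bounds, Section 5 gives the algorithms, and Section 6 concludes.

## 2 Preliminaries

We use the Euclidean norm on $\mathbb R^n$, the Frobenius norm on the space $\mathbb S^m$ of symmetric matrices, and the induced multilinear norms for derivatives. The closed ball is $\mathbb B(x,r)$, $s_+=\max\{s,0\}$, and $\log$ is the natural logarithm. We write $\partial\Pi$ for the Clarke Jacobian of $\Pi$ and $\partial^2\phi=\partial\nabla\phi$. Put
$$P(Y)=\tfrac12\|\Pi(-Y)\|^2 .$$
Then $\phi=f+P\circ G$, and $\nabla P(Y)=-\Pi(-Y)$ is $1$-Lipschitz.

In the next two results, $X=U\operatorname{diag}(\lambda_1,\dots,\lambda_m)U^\top$ with $U$ orthogonal, and $\tilde H=U^\top HU$.

**Proposition 2.1** (Daleckii–Krein; see [15, Section V.3]). *If $\psi\in C^3(\mathbb R)$, then $\Psi(X)=\operatorname{tr}\psi(X)$ is $C^3$, $\nabla\Psi(X)=\psi'(X)$, and*
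$$\mathrm D^2\Psi(X)[H,H]=\sum_{i,j}\tilde H_{ij}^2\int_0^1\psi''((1-s)\lambda_i+s\lambda_j)\,ds,\tag{1}$$
$$\mathrm D^3\Psi(X)[H,H,H]=2\sum_{i,j,k}\psi'[\lambda_i,\lambda_j,\lambda_k]\,\tilde H_{ij}\tilde H_{jk}\tilde H_{ki},$$
*where $\psi'[\cdot,\cdot,\cdot]$ is the second divided difference of $\psi'$.*

The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal, and $\sum|\tilde H_{ij}\tilde H_{jk}\tilde H_{ki}|\le\|H\|^3$. Hence
$$\|\mathrm D^3\Psi(X)\|\le\max\{|\psi'''(s)|:\lambda_{\min}(X)\le s\le\lambda_{\max}(X)\}.\tag{2}$$

**Proposition 2.2** ([16]). *The projection $\Pi$ is differentiable exactly at nonsingular $X$. There its derivative is self-adjoint, and*
$$\langle H,\mathrm D\Pi(X)[H]\rangle=\sum_{i,j}\tilde H_{ij}^2\int_0^1\mathbf 1\{(1-s)\lambda_i+s\lambda_j>0\}\,ds.\tag{3}$$

Our hard problems are diagonal, and we use the following consequence.

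**Lemma 2.3.** *If $Y,H$ are diagonal and $V\in\partial\Pi(-Y)$, then*
$$\langle H,V[H]\rangle\le\sum_{i:\,Y_{ii}\le0}H_{ii}^2 .$$

*Proof.* By (3), $V$ is self-adjoint with eigenvalues in $[0,1]$. Let $Q$ be the projector onto the positive eigenspace of $Y$. If nonsingular matrices $Y_\nu$ tend to $Y$, the corresponding spectral projectors $Q_\nu$ tend to $Q$, and (3) gives $\mathrm D\Pi(-Y_\nu)[Q_\nu HQ_\nu]=0$ for large $\nu$. Taking limits and convex combinations yields $V[QHQ]=0$. Thus $\langle H,V[H]\rangle\le\|H-QHQ\|^2$. ∎

## 3 The existing test and the evaluation models

For $V\in\partial\Pi(-G(x))$, define the symmetric matrix $\mathcal H_V(x)$ by
$$d^\top\mathcal H_V(x)d=d^\top\nabla^2f(x)d-\langle\Pi(-G(x)),\mathrm D^2G(x)[d,d]\rangle+\langle \mathrm DG(x)[d],V[\mathrm DG(x)[d]]\rangle.\tag{4}$$

**Definition 3.1.** A point $x$ is *$\varepsilon$-acceptable* if $\|\nabla\phi(x)\|\le\varepsilon$ and $\mathcal H_V(x)\succeq-\varepsilon I$ for some $V\in\partial\Pi(-G(x))$. It is *strongly $\varepsilon$-acceptable* if this holds for every such $V$.

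Step 2 of [1, Algorithm 1] requires these inequalities for a matrix $\mathcal H_V(x)$ in $\partial^2\phi(x)$. By the chain rule used in [1, Section 4.1], every element of the nonempty set $\partial^2\phi(x)$ has the form (4). That test therefore lies between our two notions. We prove lower bounds for acceptable points and upper bounds for strongly acceptable points, so both apply to it.

**Definition 3.2.** The class $\mathcal C_m$ consists of all $C^3$ pairs $f\colon\mathbb R^n\to\mathbb R$, $G\colon\mathbb R^n\to\mathbb S^m$, with $n$ arbitrary, such that $\phi(0)\le1$ and, everywhere,
$$f\ge0,\qquad \|\mathrm D^jf\|\le1\ \ (j=2,3),\qquad\|\mathrm D^jG\|\le1\ \ (j=1,2,3).$$

A *method* knows $n,m,\varepsilon$ and chooses points $x^1,x^2,\dots$, each depending on earlier answers and a random seed. Computation between evaluations is unrestricted. At $x$, the *data oracle* returns $f$, $G$ and their first two derivatives. The *penalty oracle* returns $\phi(x)$, $\nabla\phi(x)$ and the whole set $\partial^2\phi(x)$.

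**Definition 3.3.** Let $N_{\rm data}(m,\varepsilon)$ be the least $T$ for which some method using the data oracle has the following property: on every problem in $\mathcal C_m$, with probability at least $1/2$, one of $x^1,\dots,x^T$ is $\varepsilon$-acceptable. Define $N_{\rm pen}(m,\varepsilon)$ likewise for the penalty oracle. The value is $\infty$ if no such $T$ exists.

## 4 Lower bounds

In this section, $C$ denotes absolute constants. Replacing $(f,G)$ by $(\sigma^2f,\sigma G)$ multiplies $\phi$ and all $\mathcal H_V$ by $\sigma^2$. It therefore suffices to construct problems satisfying Definition 3.2 with $C$ in place of $1$, and then rescale by an absolute $\sigma>0$.

Fix an even $C^\infty$ function $\zeta$, nondecreasing on $[0,\infty)$, with $\zeta(s)=0$ for $|s|\le1/2$ and $\zeta(s)=1$ for $|s|\ge1$.

Both constructions attach a problem to a random sequence $\iota=(i_1,\dots,i_T)$ of coordinates. Given a radius $\bar R$ and thresholds $\eta_l>0$, call $x$ *$t$-blind* for $\iota$ if
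$$\|x\|>\bar R\qquad\text{or}\qquad |x_{i_l}|<\eta_l\ \text{ for all }l\ge t.$$

**Lemma 4.1.** *Suppose that $\Pr(i_l=i\mid i_1,\dots,i_{t-1})\le\pi_l$ for all $i$ and $t\le l$. Suppose also that, for every $t\le T$:*

*(a) no $t$-blind point is $\varepsilon$-acceptable;*

*(b) if $x$ is $t$-blind for two sequences with the same first $t$ entries, their oracle answers at $x$ agree.*

*Then any method evaluates an $\varepsilon$-acceptable point within $T$ evaluations with probability at most $T\bar R^2\sum_l\pi_l/\eta_l^2$.*

*Proof.* Fix the seed. Let $A_t$ be the event that $x^s$ is $s$-blind for all $s\le t$. By (b) and induction, $x^t$ agrees on $A_{t-1}$ with a function of $i_1,\dots,i_{t-1}$. A vector of norm at most $\bar R$ has at most $\bar R^2/\eta_l^2$ coordinates of modulus at least $\eta_l$. Hence
$$\Pr(A_{t-1}\setminus A_t)\le\bar R^2\sum_{l\ge t}\pi_l/\eta_l^2 .$$
By (a), the method fails on $A_T$. Sum over $t$ and average over the seed. ∎

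### 4.1 Methods that evaluate the data

The first construction starts with a smooth chain and continues with a chain of constraints $|x_i|\le b_i(x)$. Leaving one of these slabs widens another, and the objective has negative curvature inside every slab.

**Theorem 4.2.** *There are absolute constants $c,\varepsilon_0>0$ such that, for all $m\ge3$ and $0<\varepsilon\le\varepsilon_0$,*
$$N_{\rm data}(m,\varepsilon)\ge\log_3\log m+c\,\varepsilon^{-3}.$$
*This holds already for $C^\infty$ problems with diagonal $G$ and $G(0)\succ0$, even if the oracle returns derivatives of all orders.*

*Proof.* Let $\delta>0$ be smaller than a suitable absolute constant. Put $k=\lfloor m/2\rfloor$ and $S=\lfloor\delta^{-3}\rfloor$. Let $J$ be the largest positive integer with $\delta^{3^J}\ge m^{-1/8}$, or $J=0$ if there is none. Set $T=S+J$ and
$$\delta_l=\delta\quad(l\le S),\qquad\delta_l=\delta_{l-1}^3\quad(S<l\le T).$$
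Since $\delta^{3^{J+1}}<m^{-1/8}$,
$$T\ge\log_3\log m+\delta^{-3}-2-\log_3(8\log(1/\delta))\ge\log_3\log m+\tfrac12\delta^{-3}.\tag{5}$$

*Construction.* Write $x=(v,u)\in\mathbb R^k\times\mathbb R^{n-k}$. Choose distinct $i_1,\dots,i_S$ uniformly among the coordinates of $u$. Independently, choose distinct $i_{S+1},\dots,i_T$ uniformly among those of $v$. Put $z_l=x_{i_l}/\delta_l$ and $z_0=1$.

Let $\omega(s)=\exp(2-1/(|s|-\frac12))$ for $|s|>1/2$, and $\omega(s)=0$ otherwise. Let $\Lambda(s)=-\frac12s^2(1-\zeta(s/2))$. Both functions are smooth and bounded, with bounded derivatives. Moreover,
$$\Lambda\le0,\qquad\Lambda''=-1\ \text{ and }\ \omega''\ge0\ \text{ on }[-1,1],\qquad\omega\ge1\ \text{ off }(-1,1).\tag{6}$$

Let $R=C_1\delta^{-1/2}$, where the absolute constant $C_1\ge1$ is chosen below. The cutoff $\kappa(x)=1-\zeta(\|x\|/(2R))$ equals $1$ for $\|x\|\le R$ and $0$ for $\|x\|\ge2R$. Define
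$$F(x)=\kappa(x)\,\delta^3\sum_{l=1}^S\omega(z_{l-1})\Lambda(z_l),\qquad
b(x)=\frac{\delta^3}{\sqrt k}\mathbf 1+\kappa(x)\sum_{l=S+1}^T\delta_l\,\zeta(z_{l-1})\,e_{i_l}\in\mathbb R^k .$$
Each coordinate occurs in at most two terms of the first sum. The terms of the second sum have distinct input coordinates and distinct output coordinates. Also $\|\mathrm D^j\kappa\|\le CR^{-j}$ for $j\le3$. Therefore, with $C$ independent of $C_1$,
$$|F|,\ \|\mathrm D^2F\|,\ \|\mathrm D^3F\|\le C,\qquad\|\nabla F\|\le C\sqrt\delta,\qquad\|\mathrm D^jb\|\le C\delta^{3-j}\quad(0\le j\le3).\tag{7}$$

Take an absolute constant $C_0\ge\sup|F|$ and set
$$f(x)=C_0+F(x)+\frac\delta4\|u\|^2+\frac14e^{-\|v\|^2/2},\qquad G(x)=\operatorname{diag}\bigl(b(x)-v,\ b(x)+v\bigr).$$
Append a diagonal entry $1$ if $m$ is odd. These data satisfy Definition 3.2 up to an absolute constant, and $G(0)\succ0$. Their penalty term is $\frac12\sum_{i\le k}(|v_i|-b_i(x))_+^2$.

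*Points with small gradient.* The gradient of the penalty term differs from $(v,0)$ by at most $\|b\|+\|\mathrm Db\|\|v\|$. Hence (7) gives
$$\|\nabla_v\phi\|\ge\tfrac12\|v\|-C\sqrt\delta,\qquad\|\nabla_u\phi\|\ge\tfrac\delta2\|u\|-C\sqrt\delta-C\delta^2\|v\|.$$
We can thus fix $C_1$ so that
$$\|\nabla\phi(x)\|\le\delta\quad\Longrightarrow\quad\|v\|\le C\sqrt\delta\le\tfrac12\ \text{ and }\ \|x\|<R.\tag{8}$$

*Blind points fail the test.* Use $\bar R=2R$ and $\eta_l=\delta_l/2$. Let $x$ be $t$-blind with $\|\nabla\phi(x)\|\le\delta$. By (8), $\kappa=1$ near $x$ and $|z_t|<1/2$. Let $l\ge1$ be the first index with $|z_l|<1$, so that $|z_{l-1}|\ge1$. Take $d=e_{i_l}$.

If $l\le S$, then (6) gives
$$d^\top\nabla^2f(x)d=\tfrac\delta2+\delta\bigl(\omega(z_{l-1})\Lambda''(z_l)+\omega''(z_l)\Lambda(z_{l+1})\bigr)\le-\tfrac\delta2,$$
where the last product is absent for $l=S$. If $l>S$, then
$$d^\top\nabla^2f(x)d=\tfrac14(x_{i_l}^2-1)e^{-\|v\|^2/2}\le-\tfrac18\le-\tfrac\delta2 .$$
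In the latter case, $b_{i_l}(x)\ge\delta_l>|x_{i_l}|$, so both diagonal entries $b_{i_l}(x)\pm x_{i_l}$ are positive.

In either case, the nonpositive diagonal entries of $G$ vary along $d$ only through $b$. By Lemma 2.3, the last term of (4) is at most $2\|\mathrm Db\|^2\le C\delta^4$. Since $\|\Pi(-G(x))\|\le\|v\|$, the middle term has modulus at most $C\delta^{3/2}$. Thus
$$d^\top\mathcal H_V(x)d\le-\delta/4\qquad\text{for every }V\in\partial\Pi(-G(x)).$$
This proves condition (a) of Lemma 4.1 at tolerance $\delta/5$.

*Blind points reveal at most one new index.* Near a $t$-blind point, either $\kappa$ vanishes, or $\omega(z_{l-1})$ and $\zeta(z_{l-1})$ vanish for all $l>t$. The data on a neighborhood of that point are then determined by $i_1,\dots,i_t$. This proves (b) for derivatives of every order.

*Probability of success.* For $l\le S$, take $\pi_l=1/(n-k-S)$. For large $n$, these indices contribute at most $1/8$ to the bound in Lemma 4.1.

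If $J\ge1$, put $\eta=\delta_T\le\delta^3$. Then $m\ge\eta^{-8}$, and each of $S$, $J$, $R^2$ is at most $1/\eta$. For $l>S$ we may take $\pi_l=1/(k-J)\le4/m$. These indices contribute at most
$$T\cdot4R^2\cdot J\cdot\frac4m\cdot\frac4{\eta^2}\le\frac{128}{m\eta^5}\le128\eta^3\le\frac18 .$$
Hence every method succeeds within $T$ evaluations with probability at most $1/4$ on some problem of the family. Rescale the data, choose $\delta=5\varepsilon/\sigma^2$, and apply (5). ∎

### 4.2 Methods that evaluate the penalty function

The penalty of a violated constraint can be cancelled by a term of the objective. The penalty oracle then does not see that constraint until it becomes active. This allows a much longer chain.

**Theorem 4.3.** *There is an absolute constant $\varepsilon_0>0$ such that, for all $m$ and $0<\varepsilon\le\varepsilon_0$,*
$$N_{\rm pen}(m,\varepsilon)\ge m/4 .$$
*This holds already for feasible $C^\infty$ problems with diagonal $G$ and $n=O(m^3)$.*

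*Proof.* We may assume $T=\lfloor m/4\rfloor\ge1$. Put $\delta=1/(30\sqrt T)$ and choose distinct coordinates $i_1,\dots,i_T$ uniformly. Write $z_l=x_{i_l}$, $z=(z_1,\dots,z_T)$ and $z_0=\delta$. Define
$$\ell_l^\pm(x)=z_l\pm4z_{l-1}-2\delta\qquad(1\le l\le T).$$
These functions form an affine map $\ell(x)=Lx+\ell(0)$ with
$$\|Lx\|^2\le34\|z\|^2,\qquad\|\ell(0)\|^2\le40T\delta^2.\tag{9}$$

Let $\chi(x)=1$ for $\|x\|\le1$, and $\chi(x)=1-\zeta(\gamma\log\|x\|)$ otherwise. Choose the absolute constant $\gamma>0$ so that
$$-10^{-3}\le\langle x,\nabla(\chi^2)(x)\rangle\le0 .$$
This smooth cutoff vanishes for $\|x\|\ge\bar R:=e^{1/\gamma}$. Set
$$G(x)=\chi(x)\operatorname{diag}\bigl(11(\delta\mathbf 1-z),\ 11(\delta\mathbf 1+z),\ \ell(x)\bigr),\qquad
f(x)=C_0+\tfrac14\|x\|^2-\tfrac12\chi(x)^2\|\ell(x)\|^2,$$
and pad $G$ to order $m$ with diagonal entries $1$. By (9), an absolute $C_0$ makes $f\ge0$, and the bounds of Definition 3.2 hold up to an absolute constant. All points with $\|x\|\ge\bar R$ are feasible. Since $(-s)_+^2-s^2=-s_+^2$,
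$$\phi=C_0+\tfrac14\|x\|^2+\chi^2\Gamma,\qquad
\Gamma=\frac12\sum_{l=1}^T\Bigl(121(|z_l|-\delta)_+^2-(\ell_l^+)_+^2-(\ell_l^-)_+^2\Bigr).$$

We first exclude points with $\|x\|\ge1$. We have $(|s|-\delta)_+|s|\ge\frac12(s^2-\delta^2)$ and $\langle\ell(x)_+,Lx\rangle\le\frac32\|Lx\|^2+\frac12\|\ell(0)\|^2$. With (9), these give
$$\langle x,\nabla\Gamma\rangle\ge\tfrac{121}2(\|z\|^2-T\delta^2)-51\|z\|^2-20T\delta^2\ge-0.09 .$$
Also $\Gamma\le61\|x\|^2$. For $\|x\|\ge1$ it follows that
$$\langle x,\nabla\phi\rangle\ge\tfrac12\|x\|^2-0.09-0.061\|x\|^2\ge\tfrac14\|x\|^2,$$
so $\|\nabla\phi(x)\|\ge1/4$.

Now take $\eta_l=\delta/4$, and let $x$ be $t$-blind with $\|x\|<1$. Let $l\ge1$ be the first index with $|z_l|<\delta$, and put $d=e_{i_l}$. Near $x$ the map $G$ is affine, and $d^\top\nabla^2f(x)d=\frac12-\|Ld\|^2$. Both entries $11(\delta\pm z_l)$ are positive. Since $|z_{l-1}|\ge\delta$, one of $\ell_l^\pm$ is also positive, and its derivative along $d$ is $1$. Lemma 2.3 yields
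$$d^\top\mathcal H_V(x)d\le\tfrac12-\|Ld\|^2+(\|Ld\|^2-1)=-\tfrac12$$
for every $V$. Thus condition (a) of Lemma 4.1 holds at tolerance $1/5$.

Near a $t$-blind point, either $\chi$ vanishes, or $|z_l|<\delta$ and $\ell_l^\pm<0$ for every $l>t$. In both cases, $\phi$ is locally determined by $i_1,\dots,i_t$. This proves (b).

Lemma 4.1 bounds the success probability by $16T^2\bar R^2/(\delta^2(n-T))$, which is at most $1/4$ for some $n=O(m^3)$. After rescaling, $N_{\rm pen}(m,\varepsilon)\ge T+1$ whenever $\varepsilon\le\sigma^2/5$. ∎

**Remark 4.4.** In both constructions, $G$ is affine outside a ball and $\nabla^2f$ is bounded. Hence $\phi$ is bounded below and has a globally Lipschitz gradient, as assumed for the inner method in [1, Section 5].

## 5 An algorithm that attains the optimal bound

We first smooth the penalty in a way that can only decrease its curvature. For $\tau>0$, choose $\psi\in C^\infty(\mathbb R)$ with
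$$\psi=0\ \text{ on }(-\infty,0],\qquad\psi''=1\ \text{ on }[\tau,\infty),\qquad0\le\psi'''\le2/\tau .$$
Put $P^\tau(Y)=\operatorname{tr}\psi(-Y)$ and $\phi^\tau=f+P^\tau\circ G$.

**Lemma 5.1.** *We have $P^\tau\ge0$, $\|\mathrm D^2P^\tau\|\le1$, $\|\mathrm D^3P^\tau\|\le2/\tau$, and*
$$0\le P-P^\tau\le\tau\sqrt m\,\|\nabla P\|,\qquad\|\nabla P^\tau\|\le\|\nabla P\|.\tag{10}$$
*For any $C^2$ data, any $x$ and any $V\in\partial\Pi(-G(x))$,*
$$\|\nabla\phi(x)-\nabla\phi^\tau(x)\|\le\tau\sqrt m\,\|\mathrm DG(x)\|,\qquad
\mathcal H_V(x)\succeq\nabla^2\phi^\tau(x)-\tau\sqrt m\,\|\mathrm D^2G(x)\|I.\tag{11}$$

*Proof.* Integration gives $\psi,\psi'\ge0$, $0\le s_+-\psi'(s)\le\tau$ and $0\le\frac12s_+^2-\psi(s)\le\tau s_+$. These imply $P^\tau\ge0$, (10), and $\|\nabla P-\nabla P^\tau\|\le\tau\sqrt m$. The derivative bounds follow from (1) and (2).

Since $\psi''(s)\le\mathbf 1\{s>0\}$, comparison of (1) and (3) gives
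$$\mathrm D^2P^\tau(Y)[H,H]\le\langle H,\mathrm D\Pi(-Y)[H]\rangle$$
for nonsingular $Y$. The left side is continuous in $Y$. Taking limits and convex combinations extends the inequality to every $Y$, with any $V\in\partial\Pi(-Y)$ on the right. The chain rule and (4) now give (11). ∎

Thus the test of [1] reduces to the usual second-order test for a $C^2$ function. This already gives an implementable inner method.

**Proposition 5.2.** *On $\mathcal C_m$, for $0<\varepsilon\le1$, gradient and negative curvature steps on $\phi^\tau$ with $\tau=\varepsilon/(2\sqrt m)$ find a strongly $\varepsilon$-acceptable point in $O(m\varepsilon^{-5})$ evaluations of the data.*

*Proof.* Start at $0$, and note that $\phi^\tau\ge0$ and $\phi^\tau(0)\le1$. As $P^\tau$ is nonnegative with $1$-Lipschitz gradient, $\|\nabla P^\tau\|^2\le2P^\tau$. Within unit distance of $\{\phi^\tau\le1\}$ we therefore have
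$$\|\nabla P^\tau(G)\|\le3,\qquad\|\mathrm D^2\phi^\tau\|\le5,\qquad\|\mathrm D^3\phi^\tau\|\le M:=7+2/\tau .$$
If $\|\nabla\phi^\tau\|>\varepsilon/2$, a steepest descent step of length $\varepsilon/10$ decreases $\phi^\tau$ by at least $\varepsilon^2/40$. If $\nabla^2\phi^\tau$ has an eigenvalue below $-\varepsilon/2$, a step of length $\varepsilon/(2M)$ along a corresponding eigenvector with nonpositive slope decreases it by at least $\varepsilon^3/(24M^2)$. Within $O(M^2\varepsilon^{-3})$ steps neither case occurs, and (11) applies. ∎

To reach the optimal count, we keep the projection inside the model. Let $f_y$ and $G_y$ be the quadratic Taylor polynomials at $y$. One evaluation at $y$ determines both
$$\phi_y=f_y+P\circ G_y\qquad\text{and}\qquad\phi_y^\tau=f_y+P^\tau\circ G_y .$$

**Lemma 5.3.** *Let $(f,G)\in\mathcal C_m$ and $0<r\le1$, and suppose that $\|\Pi(-G)\|\le3$ on $\mathbb B(y,r)$. Let $E$ be $\phi-\phi_y$ or $\phi^\tau-\phi_y^\tau$. For $x,z\in\mathbb B(y,r)$,*
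$$|E(x)|\le r^3,\qquad\|\nabla E(x)\|\le3r^2,\qquad\|\nabla E(x)-\nabla E(z)\|\le r^3+5r\|x-z\|.\tag{12}$$
*In the smoothed case, also $\|\nabla^2E(x)\|\le6r+r^3/\tau$.*

*Proof.* Let $Q$ be $P$ or $P^\tau$, as appropriate. Put $e=f-f_y$ and $\Delta=G-G_y$. Their values, first derivatives and second derivatives are bounded on the ball by $r^3/6$, $r^2/2$ and $r$, respectively. Also $\|\mathrm DG_y\|\le2$ and $\|\mathrm D^2G_y\|\le1$.

Put $W=\nabla Q(G)$ and $W_y=\nabla Q(G_y)$. Then $W$ is $1$-Lipschitz, $\|W\|\le3$ and $\|W-W_y\|\le r^3/6$. In particular, $|E|\le r^3/6+r^3/2+r^6/72\le r^3$. Next,
$$\nabla E=(\nabla e+\mathrm D\Delta^*W)+\mathrm DG_y^*(W-W_y).$$
The first summand has norm at most $2r^2$ and Lipschitz constant at most $4r+r^2/2$. The second has norm at most $r^3/3$. This proves (12).

Finally, let $Q=P^\tau$, $\|d\|=1$, $H=\mathrm DG[d]$ and $H_y=\mathrm DG_y[d]$. Then
$$\begin{aligned}d^\top\nabla^2E\,d={}&d^\top\nabla^2e\,d+\langle W,\mathrm D^2\Delta[d,d]\rangle+\langle W-W_y,\mathrm D^2G_y[d,d]\rangle\\&+(\mathrm D^2Q(G)-\mathrm D^2Q(G_y))[H,H]+\mathrm D^2Q(G_y)[H-H_y,H+H_y].\end{aligned}$$
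The five terms have modulus at most $r$, $3r$, $r^3/6$, $r^3/(3\tau)$ and $3r^2/2$. ∎

For $m\ge3$ and $0<\varepsilon\le1$, set
$$\theta=10^{-3},\qquad a_t=2^{-t}\theta\varepsilon,\qquad r_t=a_t\theta^{3^t},\qquad K=\lceil\log_3\log(m/\varepsilon)\rceil+2 .$$
All minimizations below are global and involve only known functions.

**Algorithm 1.**

1. Set $y=0$. While $\min_{\mathbb B(y,r_0)}\phi_y<\phi(y)-2r_0^3$, replace $y$ by a minimizer. Then set $y^0=y$ and $q_0=0$.
2. For $t=0,\dots,K-1$, let $y^{t+1}$ minimize $\phi_{y^t}+q_t+a_t\|\cdot-y^t\|^2$ over $B_t:=\mathbb B(y^t,r_t)$. Evaluate the data at $y^{t+1}$ and set
$$g^t=\nabla\phi(y^{t+1})-\nabla\phi_{y^t}(y^{t+1}),\qquad q_{t+1}(x)=q_t(x)+a_t\|x-y^t\|^2-\langle g^t,x\rangle .$$
3. With $\tau=r_K^{5/2}$, return a minimizer $x^*$ of $\phi^\tau_{y^K}+q_K+a_K\|\cdot-y^K\|^2$ over $B_K:=\mathbb B(y^K,r_K)$.

The linear term in Step 2 cancels the gradient error of the model. This permits the radii to shrink with order three, as the slab widths do in Theorem 4.2.

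**Theorem 5.4.** *For $m\ge3$ and $0<\varepsilon\le1$, Algorithm 1 returns a strongly $\varepsilon$-acceptable point of every problem in $\mathcal C_m$ within $\log_3\log m+C\varepsilon^{-3}$ evaluations of the data, where $C$ is absolute. Consequently, with $c$ and $\varepsilon_0$ from Theorem 4.2,*
$$c\,\varepsilon^{-3}\le N_{\rm data}(m,\varepsilon)-\log_3\log m\le C\varepsilon^{-3}\qquad(m\ge3,\ 0<\varepsilon\le\varepsilon_0).$$

*Proof.* If $\phi(y)\le1$, then $f\ge0$ gives $\|\Pi(-G(y))\|\le\sqrt2$. Hence $\|\Pi(-G)\|\le3$ on $\mathbb B(y,1)$, and Lemma 5.3 applies. Each move in Step 1 thus decreases $\phi$ by at least $r_0^3$. That step uses at most $1+r_0^{-3}$ evaluations and ends with $\phi\ge\phi(y^0)-3r_0^3$ on $B_0$.

We show by induction that the balls $B_t$ are nested and that
$$(\phi+q_t)(x)\ge(\phi+q_t)(y^t)-a_tr_t^2/8\qquad(x\in B_t).\tag{13}$$
This holds for $t=0$ because $r_0=\theta a_0$.

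Suppose that it holds at $t$. If $|\Phi-\phi|\le a_tr_t^2/16$ on $B_t$, and $z$ minimizes $\Phi+q_t+a_t\|\cdot-y^t\|^2$ there, comparison with $y^t$ gives
$$a_t\|z-y^t\|^2\le\frac{a_tr_t^2}8+2\cdot\frac{a_tr_t^2}{16},\qquad\text{that is,}\qquad\|z-y^t\|\le\frac{r_t}2.\tag{14}$$
Since $r_t\le\theta a_t$, this applies to $\Phi=\phi_{y^t}$ and $z=y^{t+1}$. As $r_{t+1}\le r_t/2$, we obtain $B_{t+1}\subset B_t$.

Put $E=\phi-\phi_{y^t}$, so that $g^t=\nabla E(z)$. For $x\in B_{t+1}$, minimality of $z$ and the last estimate in (12) give
$$(\phi+q_{t+1})(x)-(\phi+q_{t+1})(z)\ge E(x)-E(z)-\langle\nabla E(z),x-z\rangle\ge-r_t^3r_{t+1}-\tfrac52r_tr_{t+1}^2 .$$
Our parameters satisfy $r_t^3=4a_ta_{t+1}r_{t+1}\le4\theta a_{t+1}r_{t+1}$ and $r_t\le2\theta a_{t+1}$. The right side is therefore at least $-9\theta a_{t+1}r_{t+1}^2$. This proves (13) at $t+1$.

Now consider Step 3, and write $a=a_K$, $r=r_K$. By the choice of $K$, the number $10^{-3^K}$ is at most each of $\theta^3$, $2^{-K}$ and $\varepsilon/m$. Its cube $\theta^{3^K}$ is thus at most $\theta^2a/m$. Therefore
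$$\sqrt{mr}\le\theta a,\qquad\tau\sqrt m\le\theta ar^2,\qquad r^3/\tau=\sqrt r\le\theta a.\tag{15}$$
By (10), (12) and (15),
$$|\phi^\tau_{y^K}-\phi|\le r^3+3\tau\sqrt m\le4\theta ar^2\qquad\text{on }B_K.$$
Hence (14) shows that $x^*$ is an interior point of $B_K$. With $q=q_K+a\|\cdot-y^K\|^2$, the function $\phi^\tau_{y^K}+q$ has zero gradient and positive semidefinite Hessian at $x^*$. Since $x^*$ lies in every $B_t$,
$$\|\nabla q(x^*)\|\le\sum_{t=0}^K(2a_tr_t+3r_t^2)\le a_0,\qquad\nabla^2q=2\sum_{t=0}^Ka_tI\preceq4a_0I .$$
Lemma 5.3 and (15) now give $\|\nabla\phi^\tau(x^*)\|\le2a_0$ and $\nabla^2\phi^\tau(x^*)\succeq-5a_0I$. By (11),
$$\|\nabla\phi(x^*)\|\le3a_0,\qquad\mathcal H_V(x^*)\succeq-6a_0I\quad\text{for every }V\in\partial\Pi(-G(x^*)).$$
Since $6a_0\le\varepsilon$, the point $x^*$ is strongly $\varepsilon$-acceptable.

Counting one evaluation at $x^*$, the total is at most $r_0^{-3}+K+2$. Here $r_0=\theta^2\varepsilon$ and $K\le\log_3\log m+\log_3(1+\log(1/\varepsilon))+3$. This proves the upper bound, and Theorem 4.2 supplies the lower bound. ∎

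**Remark 5.5.** The dependence on $m$ comes from the choice of penalty. Consider the quartic penalty function $f+\frac14\operatorname{tr}(\Pi(-G)^4)$ of [2] on $\mathcal C_m$. Its value at the origin is at most $1$. By Proposition 2.1 and (2), its second and third derivatives are bounded by an absolute constant within unit distance of its $1$-sublevel set. The steps of Proposition 5.2 therefore find an $\varepsilon$-approximate second-order point of that function in $O(\varepsilon^{-3})$ evaluations, independently of $m$.

## 6 Conclusion

On the class $\mathcal C_m$, for $m\ge3$ and small $\varepsilon$, one subproblem of the method of Li, Yamakawa and Fukuda costs $\log_3\log m+\Theta(\varepsilon^{-3})$ evaluations of the data. Their local assumptions on the inner method can be removed on this class, but an evaluation bound independent of $m$ is impossible. Diagonal constraints already attain the worst case. Treating the penalty function as a black box raises the cost to at least $m/4$ at a fixed small tolerance.

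We have not proved a matching upper bound for the penalty oracle. We also do not know whether the optimal number of data evaluations can be attained with polynomial work between evaluations, since Algorithm 1 minimizes nonconvex models globally.
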